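# Prespecified twins: the path-specific effects that a trial can falsify

Claude

*Autonomous unpublished manuscript*

## Abstract

Recanting-twin effects replace an intermediate confounder, on one causal path, by a random draw from its conditional distribution given baseline covariates. When the exposure and the confounder are separable, a randomized trial identifies these effects without further assumptions. We ask what such a trial could establish. We show that, with a continuous covariate, every confidence interval for a recanting-twin effect that is valid without smoothness bounds also covers the unidentified natural effect, for every design and sample size. For an arbitrary known covariate distribution we find the minimax error up to universal constants. We then characterize the covariate-averaged measures of a path for which valid intervals can shrink to a point. They are exactly the twin effects whose draw has a distribution fixed in advance. The characterization extends to any causal graph, where a path has such a measure if and only if every variable that starts a chord of the path is separable. Finally, we give a finite-sample valid test of no intermediate confounding that is consistent against every detectable alternative with independent errors.

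## 1 Introduction

Mediation analysis attributes the effect of an exposure to the causal paths that carry it. Natural effects (Robins and Greenland, 1992; Pearl, 2001) do so by averaging contrasts defined for each individual. They are not identified when the exposure affects a confounder of the mediator and the outcome, a so-called recanting witness (Avin et al., 2005).

One response is to bound the natural effects, and Levis and Bonvini (2026) obtain sharp bounds by optimal transport. Another is to change the target. Randomized interventional effects draw the mediator from a counterfactual distribution (VanderWeele et al., 2014), but they can be nonzero when no individual has a mediated effect (Miles, 2023). Díaz (2024) instead draws the witness. Vo et al. (2026) call this draw a *recanting twin*, construct efficient estimators, and use the remainder of the resulting decomposition to test for intermediate confounding. Twin effects and natural effects can differ, even in sign (Le et al., 2026; Levis and Bonvini, 2026).

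A related concern is whether a mediation claim can be checked by experiment (Robins and Richardson, 2010; Imai et al., 2013). Vo et al. argue that twin effects can be: if both the exposure and the witness have separately manipulable components, a trial identifies them by design. Identification, however, concerns an infinite population. A trial is convincing because it gives error guarantees in a finite sample, and to our knowledge it has not been asked whether it does so for twin effects.

In this paper we answer that question. First, we show that with a continuous covariate, assumption-free inference on a twin effect is at least as hard as inference on the natural effect it replaces. With discrete covariates, we determine how much repeated covariate values help. Second, we find all the covariate-averaged path measures that a trial can pin down. A random draw turns out to be the only possible construction, and its distribution must be prespecified. For a general graph we also determine which variables must be separable. Finally, we show that the hypothesis of a zero remainder is untestable, and we construct a complete test of no intermediate confounding.

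Several tools are borrowed. That identified parameters may not be uniformly estimable is known from Robins and Ritov (1997) and Shah and Peters (2020). The proof of Theorem 1 adapts a device of Vovk et al. (2005) and Barber (2020); Barber showed that a distribution-free interval for a binary regression function also covers the label. The role of repeated covariate values appears in Lee and Barber (2021), and our lower bound uses random signs as in Paninski (2008). User-specified draws of a mediator go back to Didelez et al. (2006) and van der Laan and Petersen (2008). What we add on that point is their necessity.

Section 2 sets up the model. Section 3 treats recanting-twin effects, Section 4 characterizes the falsifiable effects, and Section 5 treats testing. Section 6 gives two examples and Section 7 concludes. Proofs are in the Appendix.

## 2 Preliminaries

Let $W\in\mathbb R^d$ be baseline covariates, $A$ a binary exposure, $Z$ an intermediate confounder, $M$ a mediator and $Y$ a binary outcome. Both $Z$ and $M$ have finitely many levels, two of which are labelled 0 and 1. An individual's *type* $R$ consists of the three response functions $Z(a)$, $M(a,z)$ and $Y(a,z,m)$.

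A *population* $\mathsf P$ is a distribution of $(W,R)$, and $\nu_w$ denotes the distribution of $R$ given $W=w$. We fix the distribution $\pi$ of $W$ and treat it as known. Let $\mathcal P$ be the set of all populations with this covariate distribution. Let $\mathcal P_{\rm ind}$ be the subset in which the response functions are independent given $W$, as they are under independent errors. The *marginals* of a population are

$$p_a(z\mid w)=\nu_w\{Z(a)=z\},\quad q(m\mid a,z,w)=\nu_w\{M(a,z)=m\},\quad \mu(a,z,m,w)=\nu_w\{Y(a,z,m)=1\}.$$

These are what an unconfounded observational study with positivity identifies. We call a parameter *identified* if on $\mathcal P_{\rm ind}$ it is a function of the marginals.

The paths affected by the witness are $P_2:A\to Z\to Y$ and $P_3:A\to Z\to M\to Y$. Write $G(z,z')=Y(0,z,M(1,z'))$. An individual's effects along these paths, with the other edge out of $Z$ held at $t$, are

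$$B_2(t)=G(Z(1),t)-G(Z(0),t),\qquad B_3(t)=G(t,Z(1))-G(t,Z(0)).$$

Let the twin $T(a)$ be drawn from $p_a(\cdot\mid W)$, independently of $R$ given $W$. The natural effects $\theta_j$ and the recanting-twin effects $\psi_j$ are

$$\theta_2=\mathsf E B_2(Z(1)),\quad \theta_3=\mathsf E B_3(Z(0)),\qquad \psi_2=\mathsf E B_2(T(1)),\quad \psi_3=\mathsf E B_3(T(0)).$$

The remainder in the decomposition of Vo et al. is $\psi_\vee=\theta_2+\theta_3-\psi_2-\psi_3$.

### 2.1 Trials with separable effects

In model $\mathcal M_3$ of Vo et al., $A$ and $Z$ act on their children through separate components. Each mechanism can therefore be given its own inputs.

**Definition 1 (Trial).** A trial samples $n$ independent participants. For each, the investigator
1. chooses $a_Z$ and records $Z(a_Z)$;
2. chooses $(a_M,z_M)$ and records $M(a_M,z_M)$;
3. chooses $(a_Y,z_Y,m)$ and records $Y(a_Y,z_Y,m)$.

Each choice may depend on all the covariates, on everything recorded so far, and on external randomization.

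Passing on a recorded value amounts to not intervening. Each response function is evaluated only once, so two populations in $\mathcal P_{\rm ind}$ with the same marginals give the same distribution of trial data.

**Definition 2 (Falsifiability).** Fix $\alpha\in(0,1/2)$. A closed interval $C_n$ is *honest* for a parameter $\Psi$ if $\mathsf P\{\Psi(\mathsf P)\in C_n\}\ge1-\alpha$ for all $\mathsf P\in\mathcal P_{\rm ind}$. The parameter is *falsifiable* if some sequence of trials has honest intervals whose length tends to zero in probability under each $\mathsf P\in\mathcal P_{\rm ind}$.

Falsifiability thus means that every wrong value is eventually rejected, with a guaranteed error rate. The total effect, the natural effects along $A\to Y$ and $A\to M\to Y$, and the sum $\theta_2+\theta_3$ are differences of arm means. They are falsifiable for every $\pi$.

**Definition 3 (Stratified parameter).** A parameter is *stratified* if $\Psi(\mathsf P)=\mathsf E\,\phi(W,\nu_W)$ for a bounded measurable $\phi$. With $\delta_r$ the point mass at type $r$, we then write

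$$h(w,r)=\phi(w,\delta_r),\qquad \Psi^\circ(\mathsf P)=\mathsf E\,h(W,R).$$

Natural, interventional and twin effects are all stratified. The quantity $\Psi^\circ$ is the value that $\Psi$ would take if the covariates determined the type. In that case $T(a)=Z(a)$, so

$$\psi_2^\circ=\theta_2,\qquad \psi_3^\circ=\theta_3,\qquad \psi_\vee^\circ=0.$$

## 3 Inference for recanting-twin effects in a trial

### 3.1 Continuous covariates

The distribution $\pi$ has no atoms as soon as one coordinate of $W$ is continuous.

**Theorem 1 (Transfer of coverage).** *Let $\pi$ have no atoms and let $\Psi$ be stratified. Let $C_n$ be honest for $\Psi$, computed from any trial or even from the complete data $(W_i,R_i)_{i\le n}$. Then*

$$\mathsf P\{\Psi^\circ(\mathsf P)\in C_n\}\ge1-\alpha\qquad\text{for every }\mathsf P\in\mathcal P.$$

*In particular, an honest interval for $\psi_j$ is a $1-\alpha$ confidence interval for $\theta_j$. Moreover, a test of $\psi_\vee=0$ with level $\alpha$ on $\mathcal P_{\rm ind}$ has power at most $\alpha$ against every population.*

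Three remarks are in order. First, the conclusion holds at every population, including one in which $W$ is irrelevant. At any $\mathsf P\in\mathcal P_{\rm ind}$, an honest trial-based interval for $\psi_j$ covers each point of the sharp identified set of $\theta_j$ with probability at least $1-\alpha$. Twin effects are therefore not falsifiable.

Second, positivity and qualitative smoothness do not help. Populations for which $w\mapsto\nu_w$ is strictly positive and infinitely differentiable are dense in $\mathcal P_{\rm ind}$ in total variation. Since $\psi_j$ is continuous in that distance, honesty on this subclass implies honesty on $\mathcal P_{\rm ind}$. The Wald intervals of Vo et al. shrink because they assume rates for the nuisance estimators, and randomization does not supply those rates.

Third, the theorem applies beyond twins. An honest interval for the randomized interventional indirect effect covers the natural indirect effect.

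### 3.2 Covariates that repeat

Two participants with the same covariates can implement a twin directly. To estimate $\psi_2$, give the first $a_Z=1$ and record $T=Z(1)$. Give the second a fair random $a_Z$, set $(a_M,z_M,a_Y)=(1,T,0)$, and pass that participant's own recorded $Z$ and $M$ to the outcome. The score

$$(2a_Z-1)(2Y-1)\tag{1}$$

has mean equal to the twin effect in their stratum. For $\psi_3$, the first participant receives $a_Z=0$, and $T$ is used for $z_Y$ instead of $z_M$. This is a yoked control design of the kind used in psychology (Church, 1964), and it is rate-optimal.

Let $\pi_1\ge\pi_2\ge\cdots$ be the masses of the atoms of $\pi$, padded with zeros, and define

$$\rho_n(\pi)=\min_{K\ge0}\Big\{1-\sum_{k\le K}\pi_k+\frac{\sqrt K}{n}\Big\}.$$

**Theorem 2 (Minimax error).** *For every $\pi$, $n\ge2$ and $j\in\{2,3\}$,*

$$\tfrac1{32}\{n^{-1/2}+\rho_n(\pi)\}\le\inf\sup_{\mathsf P}\mathsf E|\hat\psi-\psi_j|\le5\{n^{-1/2}+\rho_n(\pi)\}.$$

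*The infimum is over trials and estimators, and the supremum is over either $\mathcal P$ or $\mathcal P_{\rm ind}$. The yoked design attains the upper bound. The lower bound holds even with complete data and known mechanisms for $M$ and $Y$.*

With $K$ equally likely strata, the error is of order $n^{-1/2}+\min(1,\sqrt K/n)$. It is parametric for $K\le n$. It vanishes exactly when $K=o(n^2)$, that is, when the expected number of pairs with equal covariates diverges.

## 4 Falsifiable path-specific effects

### 4.1 One intermediate confounder

We now look for other measures of $P_2$ and $P_3$. We restrict only the value that a measure assigns to a stratum of identical individuals.

**Definition 4 (Measure of a path).** A stratified parameter *measures* $P_j$ if, for all $w$ and all types $r$,

$$\min_tB_j(t)\le h(w,r)\le\max_tB_j(t).$$

This is a calibrated form of the null and monotonicity criteria of Miles (2023) and Díaz (2024). Both $\theta_j$ and $\psi_j$ satisfy it.

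**Definition 5 (Prespecified twin).** Let $\tau(t\mid w)$ be a probability kernel that does not depend on the population. The prespecified-twin effect is

$$\psi_j^\tau=\mathsf E\sum_t\tau(t\mid W)B_j(t).$$

**Theorem 3 (Characterization).** *Let $\pi$ have no atoms and let $\Psi$ measure $P_j$, $j\in\{2,3\}$. The following are equivalent:*

*(a) $\Psi$ is falsifiable;*

*(b) $\Psi$ is identified, and $\Psi=\Psi^\circ$ on $\mathcal P_{\rm ind}$;*

*(c) $\Psi=\psi_j^\tau$ on $\mathcal P_{\rm ind}$ for some $\tau$.*

*Moreover, $\psi_j^\tau$ has an interval of half-width $\{2\log(2/\alpha)/n\}^{1/2}$ that is valid on all of $\mathcal P$ and requires no intervention on $M$.*

The equality in (b) says that the parameter is unchanged when the type is added to the covariates. Prespecified twins are therefore also the only identified measures whose value is unaffected by further baseline adjustment.

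They keep the properties that motivated twins. They vanish when no individual has an effect along the path. They equal the natural effects when there is no intermediate confounding, because $B_j(t)$ is then constant in $t$.

One may take $\tau$ to be a pilot estimate of $p_1$ (for $j=2$) or $p_0$ (for $j=3$), in the spirit of Rudolph et al. (2018). Inference on $\psi_j^\tau$ is then honest given the pilot data, and $\psi_j^\tau\to\psi_j$ if the pilot estimate is consistent. By Theorem 1, the data cannot certify that the two are close.

### 4.2 Any number of mediators

Consider a causal directed acyclic graph with a binary source $A$, a binary outcome $Y$, and other variables with finitely many levels, including 0 and 1. The covariates may affect every variable. The type consists of the response functions of all variables other than $A$. A trial evaluates each of them once, in causal order. Definitions 2 and 3 and the first statement of Theorem 1 carry over unchanged.

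Fix a path $P:A=V_0\to V_1\to\dots\to V_k=Y$. Let $c$ assign a value to each edge that enters $V_1,\dots,V_k$ and is not on $P$. Let $B(c)$ be the individual's change in $Y$ when $A$ moves from 0 to 1 along $P$, with those edges held at $c$. A stratified parameter *measures* $P$ if $\min_cB(c)\le h\le\max_cB(c)$. This is weaker than Definition 4, since all inputs off the path may now be set.

A *chord* of $P$ is an edge $V_i\to V_l$ with $l\ge i+2$. A function of a response function $f$ is *additive* if it has the form $\sum_xg_x(f(x))$. A function of several response functions is *separately additive* if it is additive in each when the others are fixed. Let $R_{\rm off}$ collect the response functions of the variables not on $P$.

**Theorem 4 (General graphs).** *Let $\pi$ have no atoms.*

*(i) A measure of $P$ is falsifiable if and only if on $\mathcal P_{\rm ind}$ it equals*

$$\mathsf E\sum_c\tau(c\mid W,R_{\rm off})B(c),$$

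*where $\tau$ is a probability kernel that does not depend on the population and is separately additive in $R_{\rm off}$.*

*(ii) Suppose that only the variables in a set $S$ are separable, so that any other variable must send one value, natural or imposed, to all its children. Then $P$ has a measure falsifiable by such trials if and only if every chord of $P$ starts in $S$.*

By (i), the reference values may be generated by mechanisms off the path, but never by those on it. By (ii), $P_3$ needs both $A$ and $Z$ to be separable. The separability in model $\mathcal M_3$ is thus necessary for every falsifiable measure of $P_3$, however that measure is defined.

## 5 Testing for intermediate confounding

We return to the setting of Section 2. Let $\gamma(\mathsf P)$ be the proportion of individuals for whom all three of the following hold:

- $Z(0)\ne Z(1)$;
- $M(a,z)$ depends on $z$ for some $a$;
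- $Y(a,z,m)$ depends on $z$ for some $(a,m)$.

Absence of intermediate confounding, in the sense of Vo et al., is the hypothesis $\gamma=0$. It implies $\psi_\vee=0$, which Theorem 1 shows to be untestable with a continuous covariate. The hypothesis $\gamma=0$ itself can nevertheless be tested.

With TV denoting total variation distance and $w$ suppressed, let

$$\kappa_Z={\rm TV}(p_1,p_0),\quad \kappa_M=\max_{a,z,z'}{\rm TV}\{q(\cdot\mid a,z),q(\cdot\mid a,z')\},\quad \kappa_Y=\max_{a,m,z,z'}|\mu(a,z,m)-\mu(a,z',m)|.$$

The parameter $\kappa(\mathsf P)=\mathsf E(\kappa_Z\kappa_M\kappa_Y)$ is identified.

**Theorem 5 (A complete test).** *Let $\pi$ be arbitrary.*

*(i) There are trials and statistics $L_n$ such that $\mathsf P\{L_n\le\gamma(\mathsf P)\}\ge1-\alpha$ for every $\mathsf P\in\mathcal P$ and $n\ge2$, and $L_n\to\kappa(\mathsf P)$ in probability for every $\mathsf P\in\mathcal P_{\rm ind}$.*

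*(ii) Let $\mathsf P\in\mathcal P_{\rm ind}$. If $\kappa(\mathsf P)=0$, or if $Z$ or $M$ is binary, then some $\mathsf P'\in\mathcal P_{\rm ind}$ with the same marginals has $\gamma(\mathsf P')=\kappa(\mathsf P)$.*

The test that rejects when $L_n>0$ has level $\alpha$ with no assumption on the population. Within $\mathcal P_{\rm ind}$, it is consistent whenever $\kappa>0$, and no trial has power above $\alpha$ when $\kappa=0$. For binary $Z$ or $M$, $\kappa$ is the sharp lower bound on the proportion of individuals subject to intermediate confounding.

Kwon and Roth (2024) bound an analogous proportion for the hypothesis of full mediation. Our construction learns a valid inequality on one half of the sample and evaluates it on the other, as in Ji et al. (2023).

## 6 Illustrative examples

In both examples $W$ is continuous and independent of the type.

**A zero remainder with opposite signs.** Levis and Bonvini (2026, Section 2.4) consider binary variables with independent errors and

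$$p_a(1)=0.3+0.4a,\qquad q(1\mid a,z)=0.1+0.8z,\qquad \mu(a,z,m)=0.1+0.8z+0.2m-zm.$$

Here $\mathsf EG(z,z')=0.12+0.7z+0.16z'-0.8zz'$. This gives $\psi_3=-0.032$, whereas

$$\theta_3=0.064+0.8\,\mathsf P\{Z(0)=1,Z(1)=0\}$$

has identified set $[0.064,0.304]$. They note the disagreement in sign. By Theorem 1, any honest trial-based interval for $\psi_3$ contains $[-0.032,0.304]$ with probability at least $1-2\alpha$, for every $n$. In contrast, $\psi_3^\tau=0.064-0.32\,\tau(1)$ can be estimated at rate $n^{-1/2}$.

In this example $\theta_2+\theta_3=\psi_2+\psi_3=0.024$, so the remainder is exactly zero. Yet $\kappa=0.4\times0.8\times0.8=0.256$. The variable $Z$ is an intermediate confounder for at least a quarter of the population, and the test of Theorem 5 detects this.

**A twin effect that is harder than the natural effect.** Let $Z$ and $M$ have $2k$ levels, split into two halves of size $k\ge2$. Let $M(a,z)=z$, and let $Y(a,z,m)=1$ exactly when $z$ and $m$ are distinct levels in the same half. Let $Z(0)$ and $Z(1)$ each be uniform.

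If $Z(1)$ is always a different level in the same half as $Z(0)$, then $\theta_3=1$. Suppose instead that a hidden coin picks a half, with $Z(0)$ uniform on that half and $Z(1)$ uniform on the other. The twin effect given the coin is then $-1+1/k$. The two populations have the same marginals. By Lemma 1 in the Appendix, every honest trial-based interval for $\psi_3$ contains $[-1+1/k,1]$ with probability at least $1-2\alpha$.

For large $k$ this is almost the whole parameter range. The natural effect has an honest interval of length $1+O(n^{-1/2})$, because $\mathsf EG(Z(0),Z(0))$ is an arm mean.

## 7 Discussion

Our results support the use of twins and restrict how they should be drawn. A random reference value is the only way to obtain a falsifiable stratified measure of a path through a recanting witness. If its distribution is the population's own conditional distribution given continuous covariates, the uncertainty about the natural effect returns in full. An analyst who wants a trial to be able to check a reported effect can publish the fitted twin distribution and treat it as part of the estimand. The alternatives are to assume quantitative smoothness, or to coarsen the covariates, which changes the effect.

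We have assumed a binary outcome and finitely many levels for the other variables. The upper bound in Theorem 2 uses knowledge of $\pi$, and we have not determined the rate when $\pi$ is unknown. We also do not claim that $\kappa$ is the sharp bound on $\gamma$ when both $Z$ and $M$ have more than two levels.

## Appendix A: Proofs

Lemmas 1 and 2 hold for any graph as in Section 4.2.

### A.1 Transfer of coverage (Theorem 1)

**Lemma 1.** *Let $\pi$ have no atoms, let $\Psi$ be stratified, and let $C_n$ be honest for $\Psi$. Let $\nu(w,u)$ be a measurable family of type distributions, under each of which the response functions are independent. Let $U$ be uniform on $[0,1]$ and independent of $W$. Define $\bar{\mathsf P}$ by $\nu_w=\mathsf E\,\nu(w,U)$, and put $t=\mathsf E\,\phi(W,\nu(W,U))$. Then $\bar{\mathsf P}(t\in C_n)\ge1-\alpha$.*

*Proof.* Partition $\mathbb R^d$ into $K$ cells of mass $1/K$, and draw independent uniforms $U_1,\dots,U_K$. Let $\mathsf P^*\in\mathcal P_{\rm ind}$ be the random population with conditional distribution $\nu(w,U_k)$ on cell $k$. Draw the sample from $\mathsf P^*$.

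By honesty, $\Psi(\mathsf P^*)\in C_n$ with probability at least $1-\alpha$. The variable $\Psi(\mathsf P^*)$ has mean $t$ and is a sum of $K$ independent terms bounded by $\|\phi\|_\infty/K$. Its variance is therefore at most $\|\phi\|_\infty^2/K$.

Given covariates $W_1,\dots,W_n$ lying in distinct cells, the types are independent with distributions $\nu_{W_i}$, exactly as under $\bar{\mathsf P}$. Two participants share a cell with probability at most $n^2/K$. Chebyshev's inequality now gives, for $\epsilon>0$,

$$\bar{\mathsf P}\{{\rm dist}(t,C_n)\le\epsilon\}\ge1-\alpha-\frac{n^2}{K}-\frac{\|\phi\|_\infty^2}{K\epsilon^2}.$$

Let $K\to\infty$ and then $\epsilon\to0$, using that $C_n$ is closed. ∎

To prove Theorem 1, order the types and let $r(w,\cdot)$ be the quantile function of $\nu_w$ under $\mathsf P$. Apply Lemma 1 with $\nu(w,u)=\delta_{r(w,u)}$. Then $\bar{\mathsf P}=\mathsf P$ and $t=\Psi^\circ(\mathsf P)$.

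With this choice every $\mathsf P^*$ has $\psi_\vee=0$. A level-$\alpha$ test thus rejects under $\mathsf P$ with probability at most $\alpha+n^2/K$, for every $K$. ∎

### A.2 Minimax error (Theorem 2)

**Upper bound.** Let $K$ attain the minimum in $\rho_n$, so that $\pi_k>0$ for $k\le K$. Let $N_k$ count the participants at the $k$th atom, and form $D_k=\lfloor N_k/2\rfloor$ yoked pairs there. Let $H_k$ be the sum of their scores (1), put $d_k=\mathsf ED_k$, and set

$$\hat\psi=\sum_{k\le K}\pi_kH_k/d_k.$$

Let $\beta_k\in[-1,1]$ be the twin effect at atom $k$. Then $\mathsf E\hat\psi=\sum_{k\le K}\pi_k\beta_k$, so the bias is at most $1-\sum_{k\le K}\pi_k$.

Given the covariates, the scores are independent with variance at most 1. The expected conditional variance of $\hat\psi$ is thus at most $\sum_{k\le K}\pi_k^2/d_k$.

The conditional mean is $F=\sum_{k\le K}\pi_k\beta_kD_k/d_k$. Let $F_i$ be the same expression with participant $i$ left out of the counts. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives ${\rm Var}\,F\le\sum_i\mathsf E(F-F_i)^2$. Removing a participant at atom $k$ changes $D_k$, by one, only if $N_k=2D_k$. Hence ${\rm Var}\,F\le2\sum_{k\le K}\pi_k^2/d_k$.

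With $N'\sim{\rm Bin}(n-2,\pi_k)$, Jensen's inequality gives

$$2d_k\ge\mathsf E(N_k-1)_+=n(n-1)\pi_k^2\,\mathsf E\frac1{2+N'}\ge\frac{n(n-1)\pi_k^2}{2+(n-2)\pi_k}.$$

So $\pi_k^2/d_k\le8/n^2+2\pi_k/n$, and ${\rm Var}\,\hat\psi\le24K/n^2+6/n$. Adding the bias and the standard deviation proves the bound on $\mathcal P$.

**Lower bound.** Use only levels 0 and 1, with $M(a,z)=z$ and $Y(a,z,m)=1\{z=m\}$ for everyone. Let $Z(0)$ and $Z(1)$ be independent given $W$. For $j=2$, give them success probabilities $1/2$ and $\{1+b(W)\}/2$. Then $\psi_2=\mathsf Eb(W)^2/2$. Exchanging the two probabilities gives $\psi_3=-\mathsf Eb(W)^2/2$, so it suffices to treat $j=2$.

We use Le Cam's bound in the following form. Suppose the target is constant on each of two mixtures of populations, the two values differ by $\Delta$, and the $\chi^2$ divergence between the sample distributions is at most 1. Their total variation distance is then at most $1/2$, and the minimax error is at least $\Delta/4$.

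First compare $b\equiv1/2$ with $b\equiv1/2+1/(2\sqrt n)$. Here $\chi^2=\{1+1/(3n)\}^n-1<1$ and $\Delta\ge1/(4\sqrt n)$. The error is at least $1/(16\sqrt n)$.

Next partition the covariate space into the atoms and further cells of mass at most $n^{-2}$. Write $\omega_k>0$ for the cell masses. Choose $0\le y_k\le\omega_k$ with $\sum y_k^2\le n^{-2}$, and put $s=\sum y_k\le1$. Compare $b\equiv0$ with $b=\xi_k(y_k/\omega_k)^{1/2}$ on cell $k$, for independent fair signs $\xi_k$. Then $\Delta=s/2$ and, with $\xi'$ an independent copy of $\xi$,

$$1+\chi^2=\mathsf E\Big(1+\sum_ky_k\xi_k\xi_k'\Big)^n\le\prod_k\cosh(ny_k)\le e^{1/2}.$$

The error is therefore at least $s/8$.

It remains to arrange $s\ge\rho_n/2$. If $\sum\omega_k^2\le n^{-2}$, take $y_k=\omega_k$, so that $s=1\ge\rho_n$. Otherwise take $y_k=\min(\omega_k,\lambda)$, with $\lambda$ chosen so that $\sum y_k^2=n^{-2}$. Then $n^{-2}\le\lambda s\le\lambda$. The cells of mass above $\lambda$ are thus the $K$ largest atoms, for some $K$, and

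$$s=K\lambda+1-\sum_{k\le K}\pi_k,\qquad K/n^2\le K\lambda s\le s^2.$$

Hence $\rho_n\le2s$. Averaging the two lower bounds gives the constant $1/32$. ∎

### A.3 Two lemmas on additivity

**Lemma 2.** *Let $\pi$ have no atoms and let $\Psi$ be stratified.*

*(i) If $\Psi$ is falsifiable, then it is identified and equals $\Psi^\circ$ on $\mathcal P_{\rm ind}$.*

*(ii) If $\Psi$ is identified and equals $\Psi^\circ$ on $\mathcal P_{\rm ind}$, then $h(w,\cdot)$ is separately additive for almost every $w$.*

*(iii) If $h'$ is bounded, measurable and separately additive for each $w$, then $\mathsf Eh'(W,R)$ is falsifiable.*

*Proof.* (i) By Theorem 1, $C_n$ contains both $\Psi(\mathsf P)$ and $\Psi^\circ(\mathsf P)$ with probability at least $1-2\alpha>0$. Its length tends to zero, so the two values agree. The same argument applies to the values of $\Psi$ at two populations in $\mathcal P_{\rm ind}$ with equal marginals.

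(ii) Fix all response functions but one. Let $f,f'$ be two choices for the remaining one, and obtain $g,g'$ by exchanging their values at a single argument. The distributions $(\delta_f+\delta_{f'})/2$ and $(\delta_g+\delta_{g'})/2$ have the same marginals. Use one or the other on an arbitrary measurable set of covariate values, and a fixed type elsewhere. Both populations lie in $\mathcal P_{\rm ind}$, so they have the same $\Psi^\circ$. It follows that

$$h(w,f)+h(w,f')=h(w,g)+h(w,g')\quad\text{for almost every }w.$$

These finitely many identities say that the effect on $h$ of changing one entry of a response function does not depend on its other entries. That is additivity.

(iii) Expanding one response function at a time writes $h'(w,\cdot)$ as a linear combination of products $\prod_V1\{f_V(x_V)=v_V\}$, with coefficients bounded and measurable in $w$. In a trial that chooses all arguments $x_V$ uniformly at random, inverse probability weighting gives a bounded unbiased score. Hoeffding's inequality gives the interval. ∎

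For the next lemma, let $\mathcal V_0,\dots,\mathcal V_k$ be finite sets containing 0 and 1, with $\mathcal V_0=\mathcal V_k=\{0,1\}$. Let $\mathcal C_1,\dots,\mathcal C_k$ be finite and nonempty. For maps $f_i:\mathcal C_i\times\mathcal V_{i-1}\to\mathcal V_i$ and $c=(c_1,\dots,c_k)$, put

$$F_c=f_k(c_k,\cdot)\circ\dots\circ f_1(c_1,\cdot),\qquad B(c)=F_c(1)-F_c(0).$$

Each $B(c)$ is separately additive in $f=(f_1,\dots,f_k)$.

**Lemma 3.** *Suppose $h(f)$ is separately additive and $\min_cB(c)\le h\le\max_cB(c)$ for all $f$. Then $h=\sum_c\tau(c)B(c)$ for a probability vector $\tau$. Moreover, $\tau(c)=h(e_c)$ for a fixed $e_c$ at which $B(c)=1$ and all other $B(c')$ vanish.*

*Proof.* Call $f$ *elementary* if each $f_i$ vanishes except at one argument, where $f_i(c_i,u_{i-1})=v_i\ne0$. Denote this $f$ by $e(c,u,v)$, and put $v_0=1$. Both $h$ and every $B(c)$ vanish when some $f_i$ is identically zero. By separate additivity, they are determined by their values at elementary $f$.

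At $e(c,u,v)$ we have $B(c')=0$ for $c'\ne c$. Following the two inputs along the chain gives

$$B(c)=\prod_{i=0}^{k-1}s_i,\qquad s_i=1\{u_i=v_i\}-1\{u_i=0\}.$$

So $h=0$ there unless $u_i\in\{0,v_i\}$ for all $i$. In that case $h=\tau(c,u,v)\prod_is_i$ with $\tau(c,u,v)\ge0$.

*The coefficient does not depend on $u$.* Replace $f_{i+1}$ by the map equal to $v_{i+1}$ on $\{c_{i+1}\}\times\mathcal V_i$ and zero elsewhere. This map ignores its second argument, so all the $B(c')$ vanish and $h=0$. By additivity, $h$ is the sum of the elementary values over $u_i$. Only $u_i=v_i$ and $u_i=0$ contribute, and they do so with opposite signs. Their coefficients are therefore equal, and we may write $\tau(c,v)$.

*The coefficient does not depend on $v$.* Necessarily $v_k=1$. Fix $1\le i<k$ and $v_i'\neq0$, and let $v'$ be $v$ with $v_i$ replaced by $v_i'$. Start from $e(c,0,v)$ and set $f_i(c_i,x)=v_i'$ for all $x\ne0$. Now $f_i(c_i,\cdot)$ never takes the value 0, while $f_{i+1}$ vanishes at nonzero inputs. Again all the $B(c')$ vanish and $h=0$. In the additive expansion of $f_i$, only the arguments $(c_i,0)$ and $(c_i,v_{i-1})$ contribute, with opposite signs. This gives $\tau(c,v)=\tau(c,v')$.

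Hence $h=\sum_c\tau(c)B(c)$ at elementary $f$, and therefore at all $f$. The choice $f_i(c_i,x)=1\{x\ne0\}$ for all $c_i$ makes every $B(c)$ equal to 1, so $\sum_c\tau(c)=1$. Finally, take $e_c=e(c,u,v)$ with all $u_i=v_i=1$. ∎

### A.4 Characterization (Theorem 3)

Lemma 2(i) shows that (a) implies (b).

Assume (b). By Lemma 2(ii), we may fix a $w$ at which $h$ is separately additive.

For $j=3$, apply Lemma 3 to the chain $A\to Z\to M\to Y$, with $c=(a_M,a_Y,z_Y)$. Its hypothesis holds because $B_3(t)=B(1,0,t)$. Evaluating Definition 4 at $e_c$ shows that $\tau(c)=0$ unless $c=(1,0,t)$ for some $t$. So $h=\sum_t\tau(t)B_3(t)$.

For $j=2$, fix the response function $M$ and apply Lemma 3 to $A\to Z\to Y$, with $c=(a_Y,m)$. Since $B_2(t)=B(0,M(1,t))$, we obtain $h=\sum_c\tau(c\mid M)B(c)$. Evaluation at $e_c$ shows that $\tau(c\mid M)$ is additive in $M$. It also shows that $\tau(c\mid M)=0$ unless $c=(0,m)$ with $m$ in the range of $M(1,\cdot)$. Expanding around a constant response function with a value other than $m$ gives

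$$\tau(0,m\mid M)=\sum_t\tau_{tm}1\{M(1,t)=m\},\qquad\tau_{tm}\ge0.$$

Summing over $m$ gives $\sum_t\tau_{t,M(1,t)}=1$ for every $M$. So $\tau_{tm}=\tau(t)$ does not depend on $m$, and $h=\sum_t\tau(t)B_2(t)$.

In both cases $\tau(t)$ is the value of $h(w,\cdot)$ at a fixed type, and so is measurable in $w$. Since $\Psi=\Psi^\circ$, (c) follows.

Assume (c). Treat every participant as the second member of a yoked pair, with $T$ drawn from $\tau(\cdot\mid W)$. The scores (1) are independent, lie in $[-1,1]$, and have mean $\psi_j^\tau$ under every population. Hoeffding's inequality gives the stated interval, and hence (a). ∎

### A.5 General graphs (Theorem 4)

(i) If the measure is falsifiable, Lemma 2 gives $\Psi=\Psi^\circ$ with $h$ separately additive. Apply Lemma 3 for fixed $w$ and $R_{\rm off}$. The coefficient $\tau(c\mid w,R_{\rm off})=h(w,e_c,R_{\rm off})$ is measurable and separately additive in $R_{\rm off}$.

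Conversely, $\tau$ and $B(c)$ involve disjoint sets of response functions. Thus $\sum_c\tau B(c)$ is separately additive, and Lemma 2(iii) applies.

(ii) Suppose every chord starts in $S$. Set all variables off $P$ to 0, send 0 along every chord, randomize $A$, and pass recorded values along $P$. This trial is permitted, and its difference in arm means estimates $\mathsf EB(0)$, which measures $P$.

Now suppose $V_i\to V_l$ is a chord with $V_i\notin S$. Write $[x]=1\{x\ne0\}$, and let $\oplus$ denote addition modulo 2. Let the variables off $P$ be constant. Let each variable on $P$ equal $[x]$, where $x$ is its input along $P$, except that

$$V_{i+1}=\xi_{[x]},\qquad V_l=[x]\oplus\eta_{[t]},$$

where $t$ is the input along the chord. Let $\xi_0,\xi_1$ be independent fair bits, independent of $W$. Under $\mathsf P\in\mathcal P_{\rm ind}$, let $\eta_0,\eta_1$ be further independent fair bits. Under $\mathsf P'\in\mathcal P$, let $\eta_1=\xi_0$ and $\eta_0=1-\xi_1$.

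For every $c$, the contrast $B(c)=(\xi_1\oplus\eta_{[t]})-(\xi_0\oplus\eta_{[t]})$ has mean 0 under $\mathsf P$ and mean $1/2$ under $\mathsf P'$. By the proof of (i), a falsifiable measure has $\Psi^\circ(\mathsf P)=0$ and $\Psi^\circ(\mathsf P')=1/2$.

A permitted trial sends the same value from $V_i$ to $V_{i+1}$ and $V_l$. It therefore sees only one pair $(\xi_s,\eta_s)$ per participant, with $s$ chosen beforehand. That pair consists of independent fair bits under both populations, so the data have the same distribution. By Theorem 1, an honest interval contains both 0 and $1/2$ with $\mathsf P$-probability at least $1-2\alpha$. It cannot shrink. ∎

### A.6 A complete test (Theorem 5)

(i) Let $\mathcal F$ be the finite set of functions $f=f_Zf_Mf_Y$ of the type, where

$$f_Z=1\{Z(1)\in D\}-1\{Z(0)\in D\},\qquad f_M=1\{M(a,z)\in D'\}-1\{M(a,z')\in D'\},$$

$$f_Y=Y(a',t,m)-Y(a',t',m),$$

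and the sets $D,D'$ and the arguments are arbitrary. Each $f$ is at most 1, and it vanishes unless all three conditions defining $\gamma$ hold. Hence $\mathsf Ef_W(R)\le\gamma(\mathsf P)$ for every measurable selection $w\mapsto f_w\in\mathcal F$ and every population. Under $\mathcal P_{\rm ind}$ the conditional mean factorizes, so

$$\max_{f\in\mathcal F}\mathsf E\{f(R)\mid W\}=\kappa_Z\kappa_M\kappa_Y.$$

In particular, $\kappa\le\gamma$ on $\mathcal P_{\rm ind}$.

To score a participant for $f$, choose one of the two terms in each factor by independent fair coins, and evaluate those three terms. Eight times their signed product lies in $[-8,8]$ and has mean $f(R)$ given the type.

For the first $\lfloor n/2\rfloor$ participants, choose $f$ uniformly from $\mathcal F$. Stone (1977) provides regression estimators that are $L^1(\pi)$-consistent for every joint distribution of a covariate in $\mathbb R^d$ and a bounded response. Use one to estimate each $\mathsf E\{f(R)\mid W=w\}$, and let $\hat f_w$ maximize the estimates. Score each of the remaining $n'$ participants for $\hat f_W$. Let $L_n$ be their mean score minus $\{128\log(1/\alpha)/n'\}^{1/2}$.

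Given the first half, these scores are independent with a common mean of at most $\gamma$. Hoeffding's inequality gives the coverage claim. Under $\mathcal P_{\rm ind}$, the common mean falls short of $\kappa$ by at most twice the sum of the $L^1(\pi)$ regression errors. Therefore $L_n\to\kappa$ in probability.

(ii) Work at a fixed $w$. Suppose that $\sum_m\min_zq(m\mid a,z)\ge1-\kappa_M$ for both values of $a$. This holds if $\kappa_M=0$, if $Z$ is binary, or if $M$ is binary. We can then write

$$q(\cdot\mid a,z)=(1-\kappa_M)\,q^0(\cdot\mid a)+\kappa_M\,q^1(\cdot\mid a,z)$$

for probability kernels $q^0$ and $q^1$. With probability $1-\kappa_M$, draw one value from $q^0(\cdot\mid a)$ for each $a$ and use it for all $z$. Otherwise draw each entry from $q^1$. The resulting response function has marginals $q$, and it depends on $z$ with probability at most $\kappa_M$.

The same construction always applies to $Y$, which is binary, and to $Z(\cdot)$, which has two arguments. Take the three response functions to be independent. If $Z$ or $M$ is binary, this gives $\gamma(\mathsf P')\le\kappa(\mathsf P)$.

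If $\kappa(\mathsf P)=0$, then at almost every $w$ one of the three coefficients vanishes. Apply the construction to that response function alone, which gives $\gamma(\mathsf P')=0$.

All these choices can be made measurably in $w$. The reverse inequality $\gamma(\mathsf P')\ge\kappa(\mathsf P')=\kappa(\mathsf P)$ was shown in (i). ∎
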